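\documentclass[journal,10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{condition}{Condition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Ed}{\mathcal{E}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\mass}{\operatorname{mass}}

\begin{document}

\title{An $o(1/K)$ Rate for the Primal-Dual Method of Multipliers over Asynchronous Networks with Delays and Losses}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we sharpen the convergence theory of the primal-dual method of multipliers (PDMM) for closed, proper and convex functions. Zhang and Heusdens bounded a gap function by $O(1/K)$ after $K$ synchronous or cyclic iterations over perfect channels. We allow Markovian node activation, random transmission losses and unbounded random delays, and we bound the objective errors and the constraint violations themselves. The iteration is unchanged; only the averaging of its estimates is different. Suppose that the parameter condition of Zhang and Heusdens holds strictly and that the network meets a mild condition, which independent losses guarantee. We show that all errors are then $o(1/K)$, almost surely and in the mean. The admissible parameters do not depend on the activation law, the delays or the losses. For the synchronous and cyclic schemes the rate $o(1/K)$ holds without the two extra requirements. On random networks, dropping either of them can slow the rate to order $1/\sqrt K$. The exponent of $K$ in our rate is optimal.
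\end{abstract}

\begin{IEEEkeywords}
Distributed optimization, PDMM, random walk, transmission loss, delay, sublinear convergence.
\end{IEEEkeywords}

\section{Introduction}

Sensor networks and distributed learning systems consist of units that wake up at irregular times and communicate over unreliable links. Many of their tasks can be written as a problem over a graph $G=(\V,\Ed)$,
\begin{align}
\min_{x}\ \sum_{i\in\V}f_i(x_i)\quad\text{s.t.}\quad A_{ij}x_i+A_{ji}x_j=c_{ij}\quad\forall (i,j)\in\Ed, \label{eq:prob}
\end{align}
with closed, proper and convex functions $f_i$. One would like to know how much accuracy is lost when an algorithm for (\ref{eq:prob}) runs on such a network without synchronization.

Zhang and Heusdens \cite{ZH} introduced the primal-dual method of multipliers (PDMM) for (\ref{eq:prob}). It has two penalty matrices per edge, which are required to satisfy $P_{d,ij}\succeq P_{p,ij}^{-1}$. Their main result \cite[Theorems 2 and 4]{ZH} bounds a gap function of the averaged estimates by $O(1/K)$, for synchronous and for cyclic updates over perfect channels. This gap can vanish at infeasible points. The constraint violations are shown to tend to zero, and in the cyclic case one combination of them is bounded by $O(1/\sqrt K)$. The same paper proposes activation by a random walk and by Poisson clocks, and reports experiments with transmission losses. It leaves the analysis of all three open.

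Later work has concentrated on the case $P_{d,ij}=P_{p,ij}^{-1}$, in which PDMM is a Peaceman--Rachford splitting \cite{SHK}. For synchronous updates this splitting has ergodic rate $O(1/K)$ in objective and feasibility \cite{DY,Chen}. Accelerated modifications, which are also synchronous, reach $O(1/K)$ or $o(1/K)$ for the last iterate \cite{Sun,dHPR}. When activations and losses are independent over time, almost sure convergence is known under strong or uniform convexity \cite{JSH,HZ}, or after operator averaging \cite{Iut,Bast}.

For the alternating direction method of multipliers (ADMM) and related primal-dual methods, $O(1/K)$ bounds in expectation are available under independent sampling without delays \cite{WO,LZ,AFC}. The random-walk methods of \cite{Walk,SA} are analyzed for smooth node functions. Delays are handled in \cite{ARock,Wu} by a step size that depends on them, and in \cite{DEGAS} by a master node and independent sampling. We are not aware of a bound of order $1/K$ on objective and feasibility, for PDMM or decentralized ADMM with general convex functions, under random-walk activation or unbounded random delays.

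In this paper, we prove such a bound for PDMM in a network model that contains all the schemes of \cite{ZH} mentioned above, together with delays. An active node of PDMM produces two primal and two dual vectors. We take their midpoints and average them over time with a parabolic window. Under the parameter condition of \cite{ZH}, the expectation of the resulting error vector is $o(1/K)$ (Theorem~\ref{th:general}). This improves the synchronous and the cyclic theorem of \cite{ZH}, but on a random network the error may still fluctuate at order $1/\sqrt K$. Our main result (Theorem~\ref{th:main}) is that the strict inequality $P_{d,ij}\succ P_{p,ij}^{-1}$ removes these fluctuations, under a mild condition on the network. The error is then $o(1/K)$ almost surely and in the mean. Examples show that neither hypothesis can be dropped and that the exponent is optimal.

Several of our tools are borrowed. Lemma~\ref{lem:energy} is a one-node equality version of \cite[Lemma 8]{ZH}. Supermartingales with inverse-probability weights come from \cite{Iut,CP}, and our counts of how often a message is used are forms of Kac's formula \cite{Kac}. Lemma~\ref{lem:kernel} is a martingale approximation in the spirit of \cite{Gordin}, and Lemma~\ref{lem:ergodic} adapts the usual proof of Baillon's ergodic theorem \cite{Baillon}. Windows are a known way to speed up ergodic averages \cite{DSSY}. The step that yields the fast rate is Lemma~\ref{lem:lineage}. It traces the messages on an edge back to a common ancestor, as is done for opinions in the voter model \cite{HL}.

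\section{Problem Setting}

In this section, we fix the notation, state the assumption on (\ref{eq:prob}), and define the errors to be bounded.

\subsection{Notations}

The graph is finite and has no isolated node. We write $\N_i$ for the neighbors of $i$ and $[i,j]$ for the edge $(i,j)$ directed from $i$ to $j$. Node $i$ owns a multiplier $\lambda_{i|j}$ for each $j\in\N_i$. Stacking over $j$ gives $\lambda_i$ and $A_i$, so that $A_i^T\lambda_i=\sum_{j}A_{ij}^T\lambda_{i|j}$. The conjugate of $f_i$ is $f_i^*$, and $\|u\|_P^2=u^TPu$. For a random vector, $\|u\|_{L^2}^2=\E\|u\|^2$. A sequence is \emph{Ces\`aro convergent} if its arithmetic means converge. The letters $C$ and $c$ denote positive constants that do not depend on the iteration index, and ``a.s.'' means almost surely.

\subsection{Problem assumption}

As in \cite{ZH}, we assume that a saddle point exists, and we fix one.

\begin{assumption}\label{as:kkt}
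There is a pair $(x^\star,\lambda^\star)$ such that $x^\star$ satisfies the constraints of (\ref{eq:prob}), $\lambda^\star_{i|j}=\lambda^\star_{j|i}$ on every edge, and $A_i^T\lambda_i^\star\in\partial f_i(x_i^\star)$ at every node.
\end{assumption}

\subsection{Error measures}

The primal objective, the dual objective and the residual of $[i,j]$ are
\begin{gather*}
F(x)=\sum_i f_i(x_i),\qquad F_d(\lambda)=\sum_i\Big[-f_i^*(A_i^T\lambda_i)+\frac12\sum_{j\in\N_i}c_{ij}^T\lambda_{i|j}\Big],\\
r_{ij}(x,\lambda)=\big(A_{ij}x_i+A_{ji}x_j-c_{ij},\ \lambda_{i|j}-\lambda_{j|i}\big).
\end{gather*}
With $F^\star=F(x^\star)=F_d(\lambda^\star)$, we collect all errors in the vector
\[
\err(x,\lambda)=\big(F(x)-F^\star,\ F^\star-F_d(\lambda),\ (r_{ij}(x,\lambda))_{[i,j]}\big).
\]
We also need the nonnegative convex functions
\begin{align*}
B(x)&=\sum_i\big[f_i(x_i)-f_i(x_i^\star)-\lambda_i^{\star T}A_i(x_i-x_i^\star)\big],\\
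B_d(\lambda)&=\sum_i\big[f_i^*(A_i^T\lambda_i)-f_i^*(A_i^T\lambda_i^\star)-(\lambda_i-\lambda_i^\star)^TA_ix_i^\star\big].
\end{align*}
Their sum $\Gamma(x,\lambda)=B(x)+B_d(\lambda)$ is the gap function of \cite[Lemma 4]{ZH}. Grouping the linear terms by edges gives
\begin{equation}\label{eq:errgap}
\begin{aligned}
F(x)-F^\star&=B(x)+\sum_{(i,j)\in\Ed}\lambda_{i|j}^{\star T}(A_{ij}x_i+A_{ji}x_j-c_{ij}),\\
F^\star-F_d(\lambda)&=B_d(\lambda)+\sum_{(i,j)\in\Ed}\big(A_{ij}x_i^\star-\tfrac12c_{ij}\big)^T(\lambda_{i|j}-\lambda_{j|i}).
\end{aligned}
\end{equation}
Thus $\err$ is the sum of a vector of norm at most $\Gamma$ and a fixed linear function of the residuals.

\section{PDMM over a Random Network}

In this section, we describe the network, recall the updates of PDMM, and define the averages to which our rates apply.

\subsection{Network model}

Let $S_k\subseteq\V$ be the set of nodes that are active at iteration $k\ge0$, and let $\tau_k\in(0,\infty)$ be the time between iterations $k$ and $k+1$. A message sent from $i$ to $j$ at iteration $t$ has a delay $D_{ij}^t\in[0,\infty]$. It \emph{arrives} at the first iteration $k>t$ with $\tau_t+\dots+\tau_{k-1}\ge D_{ij}^t$. An infinite delay is a loss.

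\begin{assumption}\label{as:net}
The sequence $(S_k)$ is an irreducible Markov chain, with any initial law, on a family of sets whose union is $\V$. Two sets that share a node have the same transition probabilities. The vectors $\xi_k=(\tau_k,(D_{ij}^k)_{[i,j]})$ are i.i.d.\ and independent of the chain, and $\Pb(D_{ij}^0<\infty)>0$ for every $[i,j]$.
\end{assumption}

The requirement on sets that share a node holds whenever the $S_k$ are i.i.d., as for synchronous updates and Poisson clocks. It also holds for every irreducible chain that activates one node at a time, such as the cyclic scheme or a random walk on a connected graph. The chain may be periodic or nonreversible. The delays need no moments, and their laws may differ between the two directions of an edge.

Let $\chi_i^k$ be the indicator of $i\in S_k$, and let $\pi_i>0$ be its mean under the stationary law.

\subsection{Updating scheme}

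The message from $i$ to $j$ is $m_{i|j}=(a_{i|j},\lambda_{i|j})$, where $a_{i|j}=A_{ij}x_i-\frac12c_{ij}$. An active node $i$ \emph{reads} one message $m'_{j|i}=(a'_{j|i},\lambda'_{j|i})$ from each neighbor $j$. This is the most recently sent among those that have arrived, or a fixed initial message $m^{\rm in}_{j|i}$ if none has. Given positive definite matrices $P_{p,ij}$ and $P_{d,ij}$ for each undirected edge, the node computes
\begin{align}
x_i&\in\arg\min_x\Big[f_i(x)+\sum_{j\in\N_i}\Big(\tfrac12\|A_{ij}x-\tfrac12c_{ij}+a'_{j|i}\|^2_{P_{p,ij}}-\lambda_{j|i}'^{T}A_{ij}x\Big)\Big],\label{eq:x}\\
w_i&\in\arg\min_w\Big[f_i(w)+\sum_{j\in\N_i}\Big(\tfrac12\|A_{ij}w-\tfrac12c_{ij}+a'_{j|i}\|^2_{P_{d,ij}^{-1}}-\lambda_{j|i}'^{T}A_{ij}w\Big)\Big],\label{eq:w}\\
\lambda_{i|j}&=\lambda'_{j|i}-P_{d,ij}^{-1}(b_{i|j}+a'_{j|i}),\qquad
\mu_{i|j}=\lambda'_{j|i}-P_{p,ij}(a_{i|j}+a'_{j|i}),\label{eq:lam}
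\end{align}
where $b_{i|j}=A_{ij}w_i-\frac12c_{ij}$. It then sends $m_{i|j}$ to each neighbor $j$. This is PDMM in the form of \cite[Proposition 1]{ZH}; the vector $\mu_i$ does not influence the iteration. As in \cite{ZH}, the minimizers are taken to exist. Ties are broken by a fixed rule, so every quantity computed at a given iteration has finitely many possible values. The optimality conditions of (\ref{eq:x})--(\ref{eq:w}) are
\begin{align}
A_i^T\mu_i\in\partial f_i(x_i),\qquad A_i^T\lambda_i\in\partial f_i(w_i).\label{eq:opt}
\end{align}

For a quantity $u$ read or computed by node $i$, we write $u^k$ for its value at iteration $k$, with $\chi_i^ku^k=0$ if $i$ is inactive. The \emph{held value} $\hat u^k$ is its value at the last activation of $i$ before iteration $k$. Until its first activation, a node holds the result of applying (\ref{eq:x})--(\ref{eq:lam}) to the initial messages. This preliminary update is not transmitted.

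\subsection{Averaged estimates}

We use the midpoints $y=\frac12(x+w)$ and $\nu=\frac12(\lambda+\mu)$. They reduce to $x$ and $\lambda$ when $P_{d,ij}=P_{p,ij}^{-1}$ on all edges. For $K\ge2$, the \emph{plain} and the \emph{windowed} average of $u$ are
\[
\bar u^K=\frac1K\sum_{k=1}^K\hat u^k,\qquad \check u^K=\frac{6}{K(K^2-1)}\sum_{k=1}^{K}k(K-k)\,\hat u^k .
\]
Both are convex combinations. A node that knows the indices of its own activations can form them from running sums, without knowing $K$ in advance.

\begin{lemma}\label{lem:window}
Let $R_k=\sum_{t=1}^k\hat u^t$ and $R_0=0$. Then $K\|\check u^K\|\le4\max_{k<K}\|R_k\|$ in any norm. If $(R_k)$ is Ces\`aro convergent, then $K\check u^K\to0$.
\end{lemma}
\begin{proof}
Summation by parts gives
\[
K\check u^K=\frac6{K^2-1}\sum_{k=0}^{K-1}(2k+1-K)R_k .
\]
The bound follows from $\sum_k|2k+1-K|\le K^2/2$. Since the coefficients sum to zero, we may subtract the Ces\`aro limit from every $R_k$. Then $T_n=\sum_{k<n}R_k=o(n)$, and the sum above equals $(K-1)T_K-2\sum_{n<K}T_n=o(K^2)$.
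\end{proof}

\section{Convergence Analysis}

In this section, we first derive an identity for a single activation and a lemma for summing over the random network. We then treat general parameters in Subsection~\ref{sub:general} and strict parameters in Subsection~\ref{sub:strict}. Assumptions~\ref{as:kkt} and~\ref{as:net} are in force throughout.

\subsection{Parameter setting}

We always impose the condition of \cite{ZH}.

\begin{condition}\label{con:P}
On every edge, $\Delta_{ij}=P_{d,ij}-P_{p,ij}^{-1}\succeq0$.
\end{condition}

We say that it holds \emph{strictly} if every $\Delta_{ij}\succ0$. On the messages of an edge, define the linear maps $J(a,\lambda)=(-a,\lambda)$ and $M(a,\lambda)=(P_{d,ij}\lambda,P_{p,ij}a)$, and the quadratic form
\[
\Phi(a,\lambda)=\tfrac12\|a\|^2_{P_{p,ij}}+\tfrac12\|\lambda\|^2_{P_{d,ij}}-a^T\lambda
=\tfrac12\|P_{p,ij}a-\lambda\|^2_{P_{p,ij}^{-1}}+\tfrac12\|\lambda\|^2_{\Delta_{ij}}.
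\]
The edge will be clear from the argument. The form $\Phi$ is positive semidefinite, and it is positive definite in the strict case. The form $\Phi(d)+\Phi(Jd)$ is always positive definite. Note also that $JM=-MJ$ and $r_{ij}(x,\lambda)=m_{i|j}-Jm_{j|i}$.

\subsection{Constructing an identity}

Let $\Z$ be the set of families $m^\circ=(a^\circ_{i|j},\lambda^\circ_{i|j})_{[i,j]}$ such that $m^\circ_{i|j}=Jm^\circ_{j|i}$ on every edge and, at every node,
\begin{align}
\sum_{j\in\N_i}(\mu_{i|j}-\lambda^\circ_{i|j})^T(A_{ij}x-\tfrac12c_{ij}-a^\circ_{i|j})\ge0\quad\text{for all }(x,\mu_i)\text{ with }A_i^T\mu_i\in\partial f_i(x).\label{eq:Z}
\end{align}
Since $\partial f_i$ is monotone, the messages $m^\star$ of $(x^\star,\lambda^\star)$ belong to $\Z$. For $m^\circ\in\Z$ and an update of node $i$, put
\[
g_i^\circ=\sum_{j\in\N_i}\big[(\mu_{i|j}-\lambda^\circ_{i|j})^T(a_{i|j}-a^\circ_{i|j})+(\lambda_{i|j}-\lambda^\circ_{i|j})^T(b_{i|j}-a^\circ_{i|j})\big],\qquad
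\varepsilon_{i|j}=m_{i|j}-Jm'_{j|i}.
\]
By (\ref{eq:opt}), $g_i^\circ\ge0$. We write $g_i$ when $m^\circ=m^\star$. Fenchel's equality for the two pairs in (\ref{eq:opt}) and for the saddle point gives
\begin{align}
\sum_i\hat g_i^k=\Gamma(\hat x^k,\hat\lambda^k)+\Gamma(\hat w^k,\hat\mu^k)\ge2\,\Gamma(\hat y^k,\hat\nu^k).\label{eq:g}
\end{align}

\begin{lemma}\label{lem:energy}
For every $m^\circ\in\Z$, an update of node $i$ satisfies
\begin{align}
g_i^\circ+\sum_{j\in\N_i}\big[\Phi(m_{i|j}-m^\circ_{i|j})+\Phi(J\varepsilon_{i|j})\big]=\sum_{j\in\N_i}\Phi(m'_{j|i}-m^\circ_{j|i}).\label{eq:energy}
\end{align}
Moreover,
\begin{align}
(A_{ij}y_i-\tfrac12c_{ij},\ \nu_{i|j})=m_{i|j}-\tfrac12(I+M)\varepsilon_{i|j},\qquad \|(I+M)\varepsilon_{i|j}\|^2\le C\,\Phi(J\varepsilon_{i|j}).\label{eq:mid}
\end{align}
\end{lemma}
\begin{proof}
Fix $j$ and drop the indices. Subtract $m^\circ_{i|j}$ from $(a,\lambda)$ and from $(b,\mu)$, and subtract $m^\circ_{j|i}$ from $(a',\lambda')$. This changes neither (\ref{eq:lam}) nor $\varepsilon=(\varepsilon_a,\varepsilon_\lambda)=(a+a',\lambda-\lambda')$. By (\ref{eq:lam}), $\mu=\lambda'-P_p\varepsilon_a$ and $b=-a'-P_d\varepsilon_\lambda$. The $j$th term of $g_i^\circ$ is therefore
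\begin{align*}
\mu^Ta+\lambda^Tb&=-a^TP_p\varepsilon_a-\lambda^TP_d\varepsilon_\lambda+(a^T\lambda'-a'^T\lambda)\\
&=\tfrac12\big(\|a'\|_{P_p}^2-\|a\|_{P_p}^2-\|\varepsilon_a\|_{P_p}^2\big)+\tfrac12\big(\|\lambda'\|_{P_d}^2-\|\lambda\|_{P_d}^2-\|\varepsilon_\lambda\|_{P_d}^2\big)+\big(a^T\lambda-a'^T\lambda'-\varepsilon_a^T\varepsilon_\lambda\big)\\
&=\Phi(a',\lambda')-\Phi(a,\lambda)-\Phi(J\varepsilon).
\end{align*}
Summing over $j$ gives (\ref{eq:energy}). The formulas for $\mu$ and $b$ also say that $(b,\mu)=(a,\lambda)-(I+M)\varepsilon$, which is the identity in (\ref{eq:mid}). The two blocks of $(I+M)\varepsilon$ are, in reverse order, those of the gradient of the positive semidefinite form $\varepsilon\mapsto\Phi(J\varepsilon)$. This gives the inequality.
\end{proof}

\subsection{Summing over the network}

Let $\F_t$ be generated by $S_0,\dots,S_t$ and $\xi_0,\dots,\xi_{t-1}$. Everything computed at iteration $t$ is $\F_t$-measurable. The future after $t$ is
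\[
\omega^t=\big((\xi_t,S_{t+1}),(\xi_{t+1},S_{t+2}),\dots\big).
\]
By Assumption~\ref{as:net}, on the event $i\in S_t$ the conditional law of $\omega^t$ given $\F_t$ is a fixed law $\Pb_i$. We write $\E_i$ for its expectation.

\begin{lemma}\label{lem:pattern}
Let $\mathcal B_s$ be the event that $(S_s,\xi_s,\dots,S_{s+n},\xi_{s+n})$ lies in a fixed measurable set, and suppose that $\Pb(\mathcal B_s)>0$ for some $s$. There is $\varrho<1$ such that, for all $t$ and $l$, the conditional probability given $\F_t$ that no $\mathcal B_s$ with $t<s<t+l-n$ occurs is at most $C\varrho^l$.
\end{lemma}
\begin{proof}
The event has positive probability when it starts from some state. By irreducibility there is $n_0$ such that, from any state, the chain reaches that state within $n_0$ steps and the event then occurs, with probability at least $c$. Apply this to consecutive blocks of $n_0+n+1$ iterations.
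\end{proof}

\begin{definition}
A \emph{kernel} at node $i$ is a sequence of real functions $W_l(\omega)$, $l\ge1$, such that $W_l$ depends only on the first $l$ components of $\omega$ and $\E_iW_l^2$ decays geometrically. Its mass is $\mass(W)=\sum_l\E_iW_l$. An \emph{input} at node $i$ is a sequence of $\F_t$-measurable vectors $Y^t$ that vanish when $i\notin S_t$. We write
\[
(W*Y)^k=\sum_{t=0}^{k-1}W_{k-t}(\omega^t)\,Y^t .
\]
\end{definition}

Conditioning on $\F_t$ gives $\|W_l(\omega^t)Y^t\|_{L^2}=(\E_iW_l^2)^{1/2}\|Y^t\|_{L^2}$. Hence $W*Y$ is bounded in $L^2$ whenever $Y$ is.

\begin{lemma}\label{lem:kernel}
For a kernel $W$ and an input $Y$ at the same node, define $R_K$ by
\[
\sum_{k=1}^K(W*Y)^k=\mass(W)\sum_{t=0}^{K-1}Y^t+R_K .
\]
\begin{itemize}
\item[(a)] If $Y$ is bounded in $L^2$, then $\E R_K$ is bounded and $\E\max_{k\le K}\|R_k\|^2=O(K)$.
\item[(b)] If in addition $\E Y^t$ is Ces\`aro convergent, then so is $\E R_K$.
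\item[(c)] If $\sum_t\|Y^t\|_{L^2}^2<\infty$, then $R_K$ is bounded in $L^2$ and converges a.s.
\end{itemize}
\end{lemma}
\begin{proof}
The proof is given in Appendix~\ref{app:kernel}.
\end{proof}

A maximal bound of the form in (a) implies $R_K/K\to0$ a.s., by Chebyshev's inequality and the Borel--Cantelli lemma along $K=2^n$.

We need two kernels at node $i$. Let $H^i_l(\omega^t)$ indicate that $i$ is inactive at $t+1,\dots,t+l-1$. Let $L^{ij}_l(\omega^t)$ indicate that $j$ is active at $t+l$ and reads the message sent by $i$ at $t$. This depends only on the first $l$ components of $\omega^t$, because a message can be displaced only by one that is sent later. Both decay geometrically, by Lemma~\ref{lem:pattern} applied to the event that $i$ is active and its message arrives within $n$ iterations, for $n$ large enough.

Call a sequence $\theta^k$ a \emph{transient} if $\sum_k\|\theta^k\|_{L^2}<\infty$. The same application of Lemma~\ref{lem:pattern} shows that initial values contribute only transients. Thus, for every quantity $u$ of node $i$,
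\begin{align}
\hat u^k=(H^i*\chi_iu)^k+\text{transient},\qquad \chi_j^k\,m'^{\,k}_{i|j}=(L^{ij}*\chi_im_{i|j})^k+\text{transient}.\label{eq:rep}
\end{align}
These relations remain true when $u$ and all messages are replaced by the constant $1$. Averaging their expectations over $k$ and using Lemma~\ref{lem:kernel}(a), we find
\begin{align}
\mass(H^i)=1/\pi_i,\qquad\mass(L^{ij})=\pi_j/\pi_i.\label{eq:kac}
\end{align}

We now weight each message by the expected number of times it will still be read. For $m^\circ\in\Z$, let
\[
V_k^\circ=\sum_{[i,j]}\frac1{\pi_j}\sum_{m}\E\big[\text{number of reads of $m$ at iterations}\ge k\,\big|\,\F_k\big]\,\Phi(m-m^\circ_{i|j}).
\]
Here $m$ runs over $m^{\rm in}_{i|j}$ and the messages sent from $i$ to $j$ before iteration $k$. Let $n_{ij}$ be the expected number of reads of $m^{\rm in}_{i|j}$, and let $h_j$ be the expected index of the first activation of $j$. Both are finite by Lemma~\ref{lem:pattern}.

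\begin{lemma}\label{lem:super}
For each $m^\circ\in\Z$, the sequence $V_k^\circ$ converges a.s. The sequences $\chi_i^km^k_{i|j}$, $\hat m^k_{i|j}$ and $\chi_j^km'^{\,k}_{i|j}$ are bounded a.s.\ and in $L^2$. Furthermore,
\begin{gather}
\sum_{k\ge0}\E\big[\chi_i^k\Phi(J\varepsilon^k_{i|j})\big]<\infty,\label{eq:epssum}\\
\sum_{k\ge1}\sum_i\E\,\hat g_i^k\le C_0:=\sum_{[i,j]}\Big(h_j+\frac{n_{ij}}{\pi_j}\Big)\Phi(m^{\rm in}_{i|j}-m^\star_{i|j}).\label{eq:gsum}
\end{gather}
\end{lemma}
\begin{proof}
Let $\Theta_i^k$ denote the right side of (\ref{eq:energy}) at iteration $k$. In passing from $V_k^\circ$ to $\E[V_{k+1}^\circ|\F_k]$, the reads made at iteration $k$ are removed, which subtracts $\sum_i\chi_i^k\Theta_i^k/\pi_i$. The messages sent at iteration $k$ are added. By (\ref{eq:kac}), such a message from $i$ to $j$ has weight $\pi_j^{-1}\mass(L^{ij})=1/\pi_i$. Lemma~\ref{lem:energy} therefore gives
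\begin{align}
\E[V^\circ_{k+1}|\F_k]=V_k^\circ-\sum_i\frac{\chi_i^k}{\pi_i}\Big(g_i^{\circ,k}+\sum_{j\in\N_i}\Phi(J\varepsilon^k_{i|j})\Big).\label{eq:super}
\end{align}
So $V_k^\circ$ is a nonnegative supermartingale and converges a.s.

Take $m^\circ=m^\star$ and write $V_k$ for $V_k^\circ$. Summing (\ref{eq:super}) gives (\ref{eq:epssum}) and $\sum_{k,i}\E[\chi_i^kg_i^k]/\pi_i\le\E V_0$. A value computed by node $i$ is held for $1/\pi_i$ iterations in conditional mean. The preliminary value is held for $h_i$ iterations $k\ge1$ in the mean, and by (\ref{eq:energy}) its $g_i$ is at most $\sum_j\Phi(m^{\rm in}_{j|i}-m^\star_{j|i})$. This proves (\ref{eq:gsum}).

Finally, let $i$ be active at $k$ and put $d=m^k_{i|j}-m^\star_{i|j}$. Since $Jd=J\varepsilon^k_{i|j}+(m'^{\,k}_{j|i}-m^\star_{j|i})$, identity (\ref{eq:energy}) yields
\[
\Phi(d)+\Phi(Jd)\le5\Theta_i^k\le5\pi_iV_k .
\]
The form on the left is positive definite, so the sent messages are bounded a.s.\ and in $L^2$. The held and the read messages are among the sent and the initial ones, and their $L^2$ bounds follow from (\ref{eq:rep}).
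\end{proof}

\subsection{PDMM with general parameters}\label{sub:general}

Fix a directed edge $[i,j]$. We bring the messages of both end nodes into a common orientation:
\[
v_i=m_{i|j},\quad v_j=Jm_{j|i},\quad v_i'=Jm'_{j|i},\quad v_j'=m'_{i|j},\quad e_u=v_u-v_u'\quad(u=i,j).
\]
Then $e_i=\varepsilon_{i|j}$ and $e_j=J\varepsilon_{j|i}$. From (\ref{eq:mid}) and $JM=-MJ$ we obtain
\begin{align}
r_{ij}(\hat y^k,\hat\nu^k)&=\hat v_i^k-\hat v_j^k-\tfrac12(\hat e_i^k-\hat e_j^k)-\tfrac12M(\hat e_i^k+\hat e_j^k)\label{eq:res1}\\
&=\tfrac12(I+M)(\hat v_i'^{\,k}-\hat v_j^k)-\tfrac12(I-M)(\hat v_j'^{\,k}-\hat v_i^k).\label{eq:res2}
\end{align}
In view of Lemma~\ref{lem:window}, the quantity to study is
\[
Q_K=\sum_{k=1}^Kr_{ij}(\hat y^k,\hat\nu^k).
\]

\begin{lemma}\label{lem:Q}
The sequence $\E Q_K$ is bounded, and $\E\max_{k\le K}\|Q_k\|^2=O(K)$. If $\E[\chi_u^tv_u^t]$ is Ces\`aro convergent for $u=i,j$, then so is $\E Q_K$.
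\end{lemma}
\begin{proof}
Write $\simeq$ between two sequences whose difference has the properties claimed for $Q_K$. Partial sums of transients have these properties. By (\ref{eq:rep}), (\ref{eq:kac}) and Lemma~\ref{lem:kernel}(a),(b),
\[
\sum_{k=1}^K\hat v_j^k\simeq\frac1{\pi_j}\sum_{t=0}^{K-1}\chi_j^tv_j^t\simeq\frac1{\pi_i}\sum_{k=1}^K\chi_i^kv_i'^{\,k}.
\]
In particular, $\E[\chi_i^kv_i'^{\,k}]$ is Ces\`aro convergent if $\E[\chi_j^tv_j^t]$ is. Shifting the last sum by one index changes it by a multiple of $\chi_i^Kv_i'^{\,K}-\chi_i^0v_i'^{\,0}$, which is bounded in $L^2$ and thus has the claimed properties too. One more use of Lemma~\ref{lem:kernel} gives
\[
\frac1{\pi_i}\sum_{k=1}^K\chi_i^kv_i'^{\,k}\simeq\frac1{\pi_i}\sum_{t=0}^{K-1}\chi_i^tv_i'^{\,t}\simeq\sum_{k=1}^K\hat v_i'^{\,k}.
\]
The same holds with $i$ and $j$ exchanged, and (\ref{eq:res2}) completes the proof.
\end{proof}

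\begin{lemma}\label{lem:ergodic}
For every $[i,j]$, the plain average $\bar m^K_{i|j}$ converges a.s., and $\E[\chi_i^tm^t_{i|j}]$ is Ces\`aro convergent. If all $A_i$ have full column rank, then $(\bar x^K,\bar\lambda^K)$ converges a.s.\ to a saddle point.
\end{lemma}
\begin{proof}
The proof is given in Appendix~\ref{app:ergodic}.
\end{proof}

These lemmas give our first rate.

\begin{theorem}\label{th:general}
Under Assumptions~\ref{as:kkt} and~\ref{as:net} and Condition~\ref{con:P}, we have $\E\,\Gamma(\bar x^K,\bar\lambda^K)\le C_0/K$ and
\[
\big\|\E\,\err(\check y^K,\check\nu^K)\big\|=o(1/K),\qquad\E\big\|\err(\check y^K,\check\nu^K)\big\|=O(1/\sqrt K).
\]
In particular, $\err(\check y^K,\check\nu^K)=o(1/K)$ for the synchronous and the cyclic scheme over perfect channels.
\end{theorem}
\begin{proof}
The first bound follows from (\ref{eq:g}), (\ref{eq:gsum}) and convexity. The series $\sum_k\sum_i\hat g_i^k$ converges a.s., and so does the series of its expectations. Hence (\ref{eq:g}), convexity and Lemma~\ref{lem:window} give
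\begin{align}
K\,\Gamma(\check y^K,\check\nu^K)\to0\quad\text{a.s.\ and in the mean.}\label{eq:gapo}
\end{align}
Since $r_{ij}$ is affine, $r_{ij}(\check y^K,\check\nu^K)$ is the windowed average of a sequence with partial sums $Q_K$. By Lemmas~\ref{lem:Q} and~\ref{lem:ergodic}, $\E Q_K$ is Ces\`aro convergent and $\|Q_K\|_{L^2}=O(\sqrt K)$. Lemma~\ref{lem:window} shows that this average has expectation $o(1/K)$ and $L^2$ norm $O(1/\sqrt K)$. Now use (\ref{eq:errgap}). The last statement holds because those two schemes are deterministic.
\end{proof}

\subsection{PDMM with strict parameters}\label{sub:strict}

To remove the random fluctuations, we need the following property of the network.

\begin{definition}
Iterations $s<s'<s''$ form a \emph{clean round trip} on $[i,j]$ if
\begin{itemize}
\item[(i)] $i$ is active at $s$, and its message to $j$ arrives by $s'$;
\item[(ii)] $j$ is active at $s'$, and its message to $i$ arrives by $s''$;
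\item[(iii)] $i$ is active at $s''$, its message to $j$ arrives at some iteration, and no message sent from $i$ to $j$ strictly between $s$ and $s''$ arrives earlier.
\end{itemize}
\end{definition}

\begin{condition}\label{con:trip}
Every edge has an orientation on which a clean round trip occurs with positive probability.
\end{condition}

\begin{proposition}\label{prop:trip}
Condition~\ref{con:trip} holds in each of the following cases.
\begin{itemize}
\item[(a)] One node is active per iteration, and $\Pb(D^0_{ij}=0)>0$ for all $[i,j]$.
\item[(b)] One node is active per iteration, and the $S_k$ are i.i.d.
\item[(c)] Every edge has an orientation with $\Pb(D^0_{ij}=\infty,\,D^0_{ji}<\infty)>0$.
\end{itemize}
\end{proposition}
\begin{proof}
In case (a), take consecutive activations $s,s''$ of $i$ with an activation $s'$ of $j$ between them, and require zero delay for the three messages. In case (b), use the activation sequence $i,j,\dots,j,i$, with $s'$ in the middle of a sufficiently long run. In case (c), choose finite $d,\tau>0$ such that both events $\{D^k_{ij}\le d,\ \tau_k\ge\tau\}$ and $\{D^k_{ij}=\infty,\ D^k_{ji}\le d,\ \tau_k\ge\tau\}$ have positive probability. Take activations $s<s'<s''$ of $i,j,i$ that are at least $d/\tau$ iterations apart. Require the first event at $s$ and $s''$, and the second at all iterations between them. In each case the requirements have positive probability, because the $\xi_k$ are independent of each other and of the chain.
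\end{proof}

Case (a) covers random walks with or without losses, and case (b) covers Poisson clocks with any delay laws. Case (c) can be enforced on every network of Assumption~\ref{as:net}, by discarding each message independently with a fixed probability in $(0,1)$.

In the strict case, (\ref{eq:epssum}) says that the differences $e_u$ are square summable. The next lemma expresses $Q_K$ through kernels acting on these differences instead of on the messages, so that Lemma~\ref{lem:kernel}(c) applies. We write $X_K\approx X_K'$ if $X_K-X_K'$ is bounded in $L^2$ and converges a.s.

\begin{lemma}\label{lem:lineage}
Suppose that Condition~\ref{con:P} holds strictly and that a clean round trip on $[i,j]$ has positive probability. Then there are numbers $\alpha$ and $\beta>0$, depending only on the law of the network, such that
\[
Q_K\approx\frac1{2\beta}(\alpha I-M)\,\hat v_i^K .
\]
\end{lemma}
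\begin{proof}
\emph{Step 1: ancestors.} We build a forest whose vertices are the activations $(u,t)$ of the nodes $u\in\{i,j\}$, together with four roots: the two initial messages and the two preliminary updates. Each vertex carries its oriented value $v$. The parent of an activation is the vertex whose message it reads on this edge, so $e_u^t$ is the value of $(u,t)$ minus the value of its parent. We count a vertex among its own descendants.

For $u,z\in\{i,j\}$ and $u\in S_t$, let $I_l^{uz}$ indicate that the vertex held by $z$ at iteration $t+l$ descends from $(u,t)$. Put $I_0^{uz}=0$. To evaluate $I_l^{uz}$, one follows parents backwards. At each step one only needs to know which of the message of $(u,t)$ and the messages sent after $t$ have arrived. Hence $I_l^{uz}$ is a function of the first $l$ components of $\omega^t$. Summing the differences along a line of ancestors gives
\begin{align}
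\hat v_z^k=\rho_z^k+\sum_{u\in\{i,j\}}\sum_{t=0}^{k-1}I^{uz}_{k-t}(\omega^t)\,\chi_u^te_u^t,\label{eq:line}
\end{align}
where $\rho_z^k$ is the value of the root of that line.

\emph{Step 2: lines merge.} Let $s<s'<s''$ be a clean round trip. By (i), an activation of $j$ at or after $s'$ reads a message sent at or after $s$. By (iii), this message was sent either at $s$, or at $s''$ or later. By (ii), an activation of $i$ at or after $s''$ reads a message sent at or after $s'$. By induction over the iterations, all these activations descend from $(i,s)$. So do the vertices held by $i$ and $j$ at every $k>s''$.

Consequently, if $t<s$ and $s''<t+l-1$, then $I_l^{ui}$, $I_l^{uj}$ and $I_{l-1}^{ui}$ all indicate that $(i,s)$ descends from $(u,t)$. By countable additivity, a clean round trip with some fixed spacing and a fixed arrival time of its last message has positive probability. Lemma~\ref{lem:pattern} now shows that
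\[
W_l^u=I_l^{ui}-I_l^{uj},\qquad \widetilde W_l^u=I_l^{ui}-I_{l-1}^{ui}
\]
are kernels at $u$. After the first clean round trip, $\rho_i^k$ and $\rho_j^k$ are equal and constant. Hence $\rho_i^k-\rho_j^k$ is a transient and $\rho_i^K\approx0$. From (\ref{eq:line}) we get
\begin{align}
\sum_{k=1}^K(\hat v_i^k-\hat v_j^k)&=\sum_{k=1}^K(\rho_i^k-\rho_j^k)+\sum_u\sum_{k=1}^K(W^u*\chi_ue_u)^k,\label{eq:A}\\
\hat v_i^K&=\rho_i^K+\sum_u\sum_{k=1}^K(\widetilde W^u*\chi_ue_u)^k.\label{eq:B}
\end{align}

\emph{Step 3: the masses.} Put $\alpha_u=\pi_u\mass(W^u)$ and $\beta_u=\pi_u\mass(\widetilde W^u)$. Identities (\ref{eq:A})--(\ref{eq:B}) hold for any assignment of values to the vertices. Give the value $1$ to all vertices of $i$ and the value $0$ to all vertices of $j$, so that $e_i=1$ and $e_j=-1$. Take expectations, divide by $K$, and apply Lemma~\ref{lem:kernel}(a). As $K\to\infty$ this gives
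\[
\alpha_i-\alpha_j=1,\qquad\beta_i=\beta_j=:\beta .
\]
Moreover, $\beta=\pi_i\lim_l\E_iI_l^{ii}>0$. Indeed, with positive $\Pb_i$-probability a clean round trip starts at the activation under consideration, and then $I_l^{ii}=1$ for all large $l$ by Step~2.

\emph{Step 4: cancellation.} We return to the true values and put $\Sigma_u=\pi_u^{-1}\sum_{t<K}\chi_u^te_u^t$. Since $\Phi$ is positive definite, (\ref{eq:epssum}) gives $\sum_t\|\chi_u^te_u^t\|_{L^2}^2<\infty$. Apply Lemma~\ref{lem:kernel}(c) to (\ref{eq:rep}), (\ref{eq:A}) and (\ref{eq:B}). With $\alpha=\alpha_i+\alpha_j$, the result is
\[
\sum_{k=1}^K\hat e_u^k\approx\Sigma_u,\qquad
\sum_{k=1}^K(\hat v_i^k-\hat v_j^k)\approx\frac\alpha2(\Sigma_i+\Sigma_j)+\frac12(\Sigma_i-\Sigma_j),\qquad
\hat v_i^K\approx\beta(\Sigma_i+\Sigma_j).
\]
When the first two relations are inserted into (\ref{eq:res1}), the terms in $\Sigma_i-\Sigma_j$ cancel. This leaves $Q_K\approx\frac12(\alpha I-M)(\Sigma_i+\Sigma_j)$, and the third relation finishes the proof.
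\end{proof}

The cancellation in Step~4 is the reason for averaging the midpoints. We can now state the main result.

\begin{theorem}\label{th:main}
Let Assumptions~\ref{as:kkt} and~\ref{as:net} and Condition~\ref{con:trip} hold, and let $P_{d,ij}\succ P_{p,ij}^{-1}$ on every edge. Then
\[
\big\|\err(\check y^K,\check\nu^K)\big\|=o(1/K)\quad\text{a.s.},\qquad\E\big\|\err(\check y^K,\check\nu^K)\big\|=o(1/K).
\]
For the plain averages $(\bar y^K,\bar\nu^K)$, both statements hold with $O(1/K)$.
\end{theorem}
\begin{proof}
Since $r_{ji}=-Jr_{ij}$, it suffices to treat each edge in the orientation given by Condition~\ref{con:trip}. By Lemmas~\ref{lem:super} and~\ref{lem:ergodic}, the sequence $\hat v_i^K$ is bounded a.s.\ and in $L^2$, and it is a.s.\ Ces\`aro convergent. By Lemma~\ref{lem:lineage}, the same is true of $Q_K$. Lemma~\ref{lem:window} shows that $Kr_{ij}(\check y^K,\check\nu^K)$ tends to zero a.s.\ and is bounded in $L^2$. By uniform integrability it also tends to zero in the mean. Together with (\ref{eq:gapo}) and (\ref{eq:errgap}), this proves the claim for the windowed averages. For the plain averages, use $Kr_{ij}(\bar y^K,\bar\nu^K)=Q_K$ and $2K\Gamma(\bar y^K,\bar\nu^K)\le\sum_{k,i}\hat g_i^k$, together with (\ref{eq:gsum}).
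\end{proof}

\begin{remark}
For scalar penalties $P_{p,ij}=\gamma_pI$ and $P_{d,ij}=\gamma_dI$, the requirement of Theorem~\ref{th:main} is $\gamma_p\gamma_d>1$. Any margin is enough, however slowly the chain mixes and however long the delays are. The margin and the network affect only the size of the error bounds. The price of a strict inequality is that a node solves both (\ref{eq:x}) and (\ref{eq:w}), which coincide when $\gamma_p\gamma_d=1$.
\end{remark}

\section{Application to a Two-Node Graph}

In this section, we use a graph with one edge to test the hypotheses and the rate of Theorem~\ref{th:main}. The variables are scalars, the constraint is $x_1+x_2=0$, the penalties are $\gamma_p$ and $\gamma_d$, and there are no delays or losses. We use one consequence of Khintchine's inequality: a deterministic convex combination of at most $K$ independent fair signs has expected absolute value at least $c/\sqrt K$.

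\subsection{The parameter condition}

Let $f_1=0$, and let $f_2$ be the indicator function of $\{0\}$. At each iteration a fair coin selects the active node, so Condition~\ref{con:trip} holds. Take $m^{\rm in}_{1|2}=(1/\gamma_p,0)$ and $m^{\rm in}_{2|1}=(0,1)$. On reading $(0,\lambda')$, node~1 sends $(\lambda'/\gamma_p,0)$. On reading $(a',0)$, node~2 sends $(0,-a'/\gamma_d)$. Every round trip multiplies the messages by $-1/(\gamma_p\gamma_d)$, so the estimates are unbounded when $\gamma_p\gamma_d<1$.

Now let $\gamma_p=\gamma_d=1$, so that $y=x$ and $x_2=0$. Let $Z^k\in\{\pm1\}$ be the second entry of the newest message of node~2 that is available at iteration $k$. Put $\sigma_k=1$ if node~1 is active and $\sigma_k=-1$ otherwise. Checking the two cases gives
\[
\hat x_1^{k+1}=Z^k-Z^{k+1}+\sigma_kZ^k .
\]
The differences $Z^k-Z^{k+1}$ contribute $O(1/K)$ to either average. The terms $\sigma_kZ^k$ are independent fair signs. Hence both averages violate the constraint by at least $c/\sqrt K$ in the mean for large $K$. The bound $O(1/\sqrt K)$ of Theorem~\ref{th:general} is therefore attained, and strictness cannot be dropped from Theorem~\ref{th:main}.

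\subsection{The network condition}

Let $f_1=f_2=0$ and $\gamma_p\gamma_d>1$, and let both initial messages be $(1,0)$. Take $S_0=\{1,2\}$, and let the later $S_k$ independently equal $\{1,2\}$ or $\emptyset$, with probability $1/2$ each. All multipliers stay at zero, $w=x$, and every activation reverses the sign of $x_1=x_2$. Thus the $\hat x_1^k$, $k\ge2$, are independent fair signs, and the constraint violation is again at least $c/\sqrt K$ in the mean for large $K$. All hypotheses of Theorem~\ref{th:main} other than Condition~\ref{con:trip} hold here.

\subsection{The exponent}

Let $\gamma_p\gamma_d\ge1$ and $\kappa>2$. Take $f_1(x)=|x|^\kappa/(4\kappa\gamma_d)$, $f_2=0$ and $m^{\rm in}_{2|1}=(-1,0)$, and use the cyclic scheme starting at node~1. Suppose that node~1 reads $(-u,0)$ with $0<u\le1$. Then
\[
x_1=u-f_1'(x_1)/\gamma_p,\qquad w_1=u-\gamma_df_1'(w_1),
\]
and both numbers lie in $[3u/4,u]$. Node~2 replies with $(-u^+,0)$, where $u^+=x_1-f_1'(w_1)/\gamma_p$. Hence
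\[
u\big(1-\tfrac12u^{\kappa-2}\big)\le u^+\le u,
\]
so $u^{2-\kappa}$ grows by at most a constant per cycle. All estimates $\hat y_1^k$ with $k\le K$ are therefore at least $cK^{-1/(\kappa-2)}$. Every convex combination of them has objective error at least $cK^{-\kappa/(\kappa-2)}$. Since $\kappa$ is arbitrary, there is no $\delta>0$ for which the rate $O(K^{-1-\delta})$ holds on all problems.

\section{Conclusion}

In this paper, we have shown that a windowed average of the PDMM estimates converges at rate $o(1/K)$ in primal objective, dual objective and feasibility. For synchronous and cyclic updates this holds under the original parameter condition. Under Markovian activation, delays and losses it holds once that condition is strict and clean round trips are possible. The second penalty matrix, which later work has usually tied to the first, thus makes the difference between the rates $1/\sqrt K$ and $1/K$ on a random network. Our rates concern averaged estimates and channels that are independent over time. They say nothing about the rate of the last iterate or about channels with memory.

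\appendices

\section{Proof of Lemma~\ref{lem:kernel}}\label{app:kernel}

Let $i$ be the node, and put $\eta_l=\E_iW_l$ and $\zeta_l=(\E_iW_l^2)^{1/2}$. Exchanging the order of summation gives $R_K=R_K'-R_K''$, where
\[
R_K'=\sum_{l\ge1}\sum_{t=0}^{K-l}\big(W_l(\omega^t)-\eta_l\big)Y^t,\qquad
R_K''=\sum_{t=0}^{K-1}\Big(\sum_{l>K-t}\eta_l\Big)Y^t .
\]
The term of $R_K'$ with indices $(l,t)$ is $\F_{t+l}$-measurable, has conditional mean zero given $\F_t$, and has $L^2$ norm at most $\zeta_l\|Y^t\|_{L^2}$. For fixed $l$, the terms with $t$ in one residue class modulo $l$ are therefore martingale differences.

Let $\Lambda_K^2=\sum_{t<K}\|Y^t\|_{L^2}^2$. Apply Doob's inequality to each of these martingales, and the Cauchy--Schwarz inequality to the sum over the $l$ classes. The $L^2$ norms of all their running maxima up to $K$ then add up to at most
\[
2\sum_l\sqrt l\,\zeta_l\,\Lambda_K\le C\Lambda_K .
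\]
The coefficients in $R_K''$ are absolutely summable, so $\max_{k\le K}\|R_k''\|\le C\max_{t<K}\|Y^t\|$. Together these bounds give
\begin{align}
\big\|\max_{k\le K}\|R_k\|\big\|_{L^2}\le C\Lambda_K.\label{eq:max}
\end{align}
Moreover, $\E R_K=-\E R_K''$ is the convolution of $(\E Y^t)$ with a summable sequence. Such a convolution maps bounded sequences to bounded sequences, and it preserves their Ces\`aro convergence. This proves (a) and (b).

In case (c), $\Lambda_K$ is bounded, and (\ref{eq:max}) gives the bound in $L^2$. Each martingale converges a.s., and the sum of their suprema is a.s.\ finite. Hence $R_K'$ converges a.s.\ by dominated convergence. Finally, $Y^t\to0$ a.s., so $R_K''\to0$ a.s.

\section{Proof of Lemma~\ref{lem:ergodic}}\label{app:ergodic}

We first show that, a.s., every cluster point of the bounded sequence $\bar m^K$ lies in $\Z$. The maximal bound of Lemma~\ref{lem:Q} gives $r_{ij}(\bar y^K,\bar\nu^K)=Q_K/K\to0$ a.s. Every node is active infinitely often. By (\ref{eq:mid}) and (\ref{eq:epssum}), the difference between $r_{ij}(\hat y^k,\hat\nu^k)$ and $r_{ij}(\hat x^k,\hat\lambda^k)$ therefore tends to zero a.s. Hence $\bar m^K_{i|j}-J\bar m^K_{j|i}\to0$. By (\ref{eq:g}) and (\ref{eq:gsum}), also $\Gamma(\bar x^K,\bar\lambda^K)\to0$ a.s.

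Consider the Fenchel gaps
\[
\varphi_i^K=f_i(\bar x_i^K)+f_i^*(A_i^T\bar\lambda_i^K)-(\bar\lambda_i^K)^TA_i\bar x_i^K\ge0 .
\]
They satisfy
\[
\sum_i\varphi_i^K=\Gamma(\bar x^K,\bar\lambda^K)-\sum_{[i,j]}(\bar\lambda^K_{i|j}-\lambda^\star_{i|j})^T(\bar a^K_{i|j}-a^\star_{i|j}).
\]
The two terms of each edge in the last sum cancel in the limit, because $\bar m^K$ is bounded and its residuals tend to zero. Thus $\varphi_i^K\to0$. If $A_i^T\mu_i\in\partial f_i(x)$, Fenchel's inequality gives
\[
(\mu_i-\bar\lambda_i^K)^TA_i(x-\bar x_i^K)\ge-\varphi_i^K .
\]
Passing to the limit shows that every cluster point satisfies (\ref{eq:Z}), and hence lies in $\Z$.

Next we show that there is only one cluster point. Let $U_l^{ij}$ be the conditional $\Pb_i$-expectation of $\pi_j^{-1}\sum_{n\ge l}L_n^{ij}$, given the first $l$ components of $\omega$. This is a nonnegative kernel at $i$, with $\mass(U^{ij})\ge\E_iU_1^{ij}=1/\pi_i$. For $m^\circ\in\Z$,
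\[
V_k^\circ=\sum_{[i,j]}\big(U^{ij}*\chi_i\Phi(m_{i|j}-m^\circ_{i|j})\big)^k+\text{transient}.
\]
Define the quadratic form $\Psi(m)=\sum_{[i,j]}\pi_i\mass(U^{ij})\Phi(m_{i|j})$, with associated bilinear form $\langle\cdot,\cdot\rangle_\Psi$. The function $\Phi(m_{i|j}-m^\circ_{i|j})-\Phi(m_{i|j}-m^\star_{i|j})$ is affine in $m_{i|j}$, so it defines an input that is bounded in $L^2$. Applying Lemma~\ref{lem:kernel}(a) to this input, once with $U^{ij}$ and once with $H^i$, gives
\[
\frac1K\sum_{k=1}^K(V_k^\circ-V_k)=\Psi(\bar m^K-m^\circ)-\Psi(\bar m^K-m^\star)+o(1)\quad\text{a.s.}
\]
The left side converges a.s.\ by Lemma~\ref{lem:super}. Hence so does $\langle\bar m^K,m^\circ-m^\star\rangle_\Psi$.

We use this for finitely many $m^\circ\in\Z$, chosen so that the vectors $m^\circ-m^\star$ span the linear hull of $\Z-m^\star$. The difference $d$ of two cluster points lies in this hull and is $\Psi$-orthogonal to it, so $\Psi(d)=0$. Since $d_{j|i}=Jd_{i|j}$, we get $\Phi(d_{i|j})+\Phi(Jd_{i|j})=0$ on every edge, and therefore $d=0$. This proves that $\bar m^K$ converges a.s.

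Since $\bar m^K$ is bounded in $L^2$, its expectation converges as well. By (\ref{eq:rep}) and Lemma~\ref{lem:kernel}(a), $\E[\chi_i^tm_{i|j}^t]$ is then Ces\`aro convergent. If all $A_i$ have full column rank, $\bar x^K$ converges too. The limit of $(\bar x^K,\bar\lambda^K)$ has zero residuals and, by lower semicontinuity, zero Fenchel gaps. It is therefore a saddle point.

\end{document}
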